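# One Infrastructure Sensor Generically Determines Multi-Competitive Virus Spread over Strongly Connected Networks, Including the Viruses It Cannot Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time networked SIS model with at least two competing viruses, at least two individuals, and an infrastructure network. Each virus spreads over a strongly connected graph without self-loops. A single noise-free sensor at one resource node reports the total concentration of some of the viruses. We prove a uniqueness theorem within a class that contains almost all rates and initial states on every such graph. On any time interval, this one signal determines, up to relabeling: 1) the numbers of viruses, individuals, and resources; 2) the weighted contact networks and the individuals' healing rates; and 3) the infection level of every individual for every virus. This includes the viruses that the sensor does not detect. The result extends to networks that switch finitely many times at unknown instants. Under unrestricted smooth variation of the rates, exact recovery is impossible.

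## 1. Introduction

Testing every member of a population is expensive, whereas sampling a shared resource, such as a water system, is cheap. Such a sample, however, mixes the contributions of many individuals. The assay may fail to separate strains, or may miss some of them altogether. Moreover, the contact network is rarely known, and it changes over time.

The layered networked susceptible-infected-water-susceptible (SIWS) model describes this setting (Paré et al., 2021; Cui et al., 2022). Gracy et al. (2023) gave eradication conditions for its time-varying multi-competitive version. They left open the problem of finding conditions under which infection levels in the population can be estimated from a part of the infrastructure network.

The closest existing results need considerably more information. Paré et al. (2021) studied the reverse problem, estimating contamination from population data, and obtained local observability for one virus with known rates. Zhang et al. (2022) obtained local observability for a multi-virus SIR model with measurements at the population nodes. Prasse and Van Mieghem (2018) reconstructed an SIS network from the states of all of its nodes. For linear networks, partial measurements severely restrict what can be identified (Hendrickx et al., 2018; van Waarde et al., 2019). Vanelli and Hendrickx (2024) showed that nonlinearity can remove such restrictions, locally and for a known topology.

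We address the problem of Gracy et al. (2023) for their continuous-time model, with the network and its size unknown. Our contributions, for strongly connected layers without self-loops and exact measurements, are as follows:

- For fixed graphs, two generic epidemics with the same sensor signal have the same infection levels and contact networks, up to relabeling. This holds for detected and undetected viruses alike (Theorem 1).
- For time-varying graphs:
  1. the same conclusion holds under finitely many unknown switches (Theorem 2);
  2. on a known graph with slowly varying rates, a rational estimator tracks the prevalence away from its singular set (Corollary 2); and
  3. exact recovery fails under arbitrary smooth variation, however slow (Proposition 3).

We adopt the differential-algebraic view of identifiability (Ljung and Glad, 1994). The use of complex singularities to identify a network goes back to Fefferman (1994), and the use of the monodromy of a normal variational equation as an obstruction goes back to Ziglin (1982).

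**Notations:** We write $[n]=\{1,\dots,n\}$, $\xi^\alpha=\prod_k\xi_k^{\alpha_k}$, and $\langle\alpha,\lambda\rangle=\sum_k\alpha_k\lambda_k$. Unit vectors are denoted by $e_k$, and transcendence degree by $\operatorname{trdeg}$. Unless qualified, *independent* means algebraically independent over $\mathbb Q$. Primes always refer to a second system.

## 2. Problem Formulation

Consider $m$ viruses, $n$ individuals, and $q$ resource nodes. The infection levels $x_i^r$ and the concentrations $w_j^r$ of virus $r$ satisfy

$$\dot x_i^r=-\delta_i^rx_i^r+s_i\Big(\sum_{j}\beta_{ij}^rx_j^r+\sum_{j}\beta_{ij}^{wr}w_j^r\Big),\qquad s_i=1-\sum_{\ell=1}^m x_i^\ell,\tag{1}$$

$$\dot w_j^r=-\delta_j^{wr}w_j^r+\sum_\ell\alpha_{\ell j}^rw_\ell^r-w_j^r\sum_\ell\alpha_{j\ell}^r+\sum_\ell c_{j\ell}^{wr}x_\ell^r.\tag{2}$$

The healing rates are positive and the other rates are nonnegative. The contact matrix of virus $r$ is $B^r=[\beta^r_{ij}]$. *Layer* $r$ is the directed graph on the $n+q$ nodes formed by the nonzero transmission rates of virus $r$. A sensor at resource $j_0$ detects a nonempty set $\mathcal R\subseteq[m]$ of viruses and reports

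$$y=\sum_{r\in\mathcal R}w_{j_0}^r.\tag{3}$$

Let $z^r=(x^r,w^r)$, $z=(z^1,\dots,z^m)$, and $N=m(n+q)$. Each coordinate obeys

$$\dot z_p=-d_pz_p+s_pf_p(z),\qquad f_p(z)=\sum_{u\ne p}\beta_{pu}z_u.\tag{4}$$

Here $s_p=s_i$ at individual $i$, and $s_p=1$ at a resource, where $d_p$ includes the outflow. We call the nonzero $\beta_{pu}$ the *edge rates*, and write $\theta$ for the list of all $d_p$ and edge rates. Equivalently,

$$\dot z^r=K^r(z)z^r,\qquad K^r(z)=-\operatorname{diag}(d_p)+\operatorname{diag}(s_p)[\beta_{pu}],$$

with indices in layer $r$. Let $J(z)$ be the Jacobian of (4). The matrix $M=J(0)$ is block diagonal, with blocks $M^r=K^r(0)$. Differentiation along (4) is denoted by $D$.

**Assumption 1.** We have $m\ge2$, $n\ge2$, $q\ge1$, and $\beta^r_{ii}=0$ for all $i$ and $r$.

**Assumption 2.** Every layer is strongly connected.

Assumption 2 is the irreducibility assumption of Gracy et al. (2023). The layers may be sparse and may differ from each other. Most individuals need not have any contact with the infrastructure.

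**Definition 1.** A system is *generic* if the entries of $\theta$ are independent. A trajectory of a generic system is *generic* if no nonzero polynomial in $\mathbb C[z]$ vanishes identically along it.

On each graph, almost all rates give a generic system. Almost all of its initial states give generic trajectories (Lemma 2).

## 3. Estimation from One Sensor: Time-Invariant Case

**Theorem 1.** Consider generic trajectories of two generic systems (1)–(3) under Assumptions 1–2. The systems may have different sizes, graphs, and sensors. If $y(t)=y'(t)$ on an interval of positive length, then $(m,n,q)=(m',n',q')$. Moreover, after relabeling the individuals and the viruses,

$$\mathcal R'=\mathcal R,\qquad x'(t)=x(t),\qquad \delta_i'^r=\delta_i^r,\qquad B'^r=B^r,\qquad w'^r(t)=T^rw^r(t),$$

where the $T^r$ are constant invertible matrices.

We first show that the two states are related by a birational map that preserves the healthy state and the layers. We then show that this map is polynomial on each layer, and finally that it is linear.

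Throughout this section, systems are generic, and rates and states may be complex. We use four standard facts:

- Valuations extend to field extensions.
- For a valuation on $F$ that is trivial on $\Bbbk$, the rational rank of the value group plus the transcendence degree of the residue field over $\Bbbk$ is at most $\operatorname{trdeg}_\Bbbk F$. This is Abhyankar's inequality (Engler and Prestel, 2005).
- A rational function that has a formal power series expansion at a point is regular there.
- Elements of a differential field are linearly independent over its constants if and only if their Wronskian is nonzero.

### 3.1 Equilibria and formal solutions

**Lemma 1.** Let $a\in\mathbb C^N$ be an equilibrium with support $U$.

i) The eigenvalues $\lambda_1,\dots,\lambda_N$ of $M$ are independent. The characteristic polynomial of each $M^r$ is irreducible over $\mathbb Q(\theta)$.

ii) The numbers $a_p$ ($p\in U$), $d_p$ ($p\notin U$), and the edge rates are independent, and $U$ is a union of layers. In particular, $y(a)=0$ only if all detected viruses are absent at $a$.

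iii) If virus $r$ is absent at $a$, then no eigenvector of $K^r(a)$ has a zero entry.

iv) If $a\neq0$ and $y(a)=0$, then some eigenvalue of $J(a)$ lies outside the $\mathbb Q$-span of the $\lambda_k$.

*Proof:* i) The coefficients of the characteristic polynomial of $M$ are independent, since they are so when all edge rates are set to zero.

Suppose that $\det(\sigma I-M^r)$ has two nonconstant monic factors. Each $d_p$ occurs in only one of them, and setting the edge rates to zero shows that this splits the nodes into two nonempty classes. Keep only the edges of a simple cycle that meets both classes. The irreducible polynomial $\prod(\sigma+d_p)-\prod\beta_{pu}$, with products over the cycle, divides one factor but involves both classes. This is a contradiction.

ii) For $p\in U$ we have $d_p=s_pf_p(a)/a_p$. The listed numbers thus generate a field containing $\theta$, and they are as many as the entries of $\theta$. Hence they are independent. An edge from $U$ to $p\notin U$ would give the nontrivial relation $s_pf_p(a)=0$.

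iii) Let $b$ be an eigenvector with eigenvalue $\mu$, support $S$, and one entry equal to $1$. For $p\in S$ we have $d_p=-\mu+s_p(a)f_p(b)/b_p$. Hence $\mu$ and the other $|S|-1$ nonzero entries are algebraically independent over the field generated by $a$ and the edge rates. An edge from $S$ to $p\notin S$ would give the nontrivial relation $f_p(b)=0$.

iv) Take $r\in\mathcal R$. Since virus $r$ is absent, the eigenvalues of $K^r(a)$ are eigenvalues of $J(a)$. Suppose that they lie in the span. Choose a valuation on $\mathbb C$ that is positive on the edge rates of layer $r$, and trivial on the field generated by $a$ and all other rates. As in i), the residues of the $\lambda_k$ are independent, so taking residues is injective on their span.

The eigenvalues of both $K^r(a)$ and $M^r$ have residues $-d_p$, so they coincide. The two characteristic polynomials then agree identically in the rates of layer $r$. Keeping one cycle through an individual gives $\prod s_i(a)=1$ along that cycle, contrary to ii). ∎

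Suppose that $J(a)$ has $\mathbb Q$-linearly independent eigenvalues $\mu_k$, with eigenvectors $v_k$. Solving degree by degree gives a unique formal solution of (4), the Poincaré series

$$H_a(\xi)=a+\sum_kv_k\xi_k+O(|\xi|^2),\qquad D\xi_k=\mu_k\xi_k.$$

Index $k$ *belongs to* an absent virus $r$ if $\mu_k$ is an eigenvalue of $K^r(a)$. Since $\{z^r=0\}$ is invariant, $H_a^r$ vanishes when the $\xi_k$ belonging to $r$ vanish. By Lemma 1 iii), if $y(a)=0$, then

$$y(v_k)\ne0\iff k\text{ belongs to a detected virus}.\tag{5}$$

We write $H=H_0$, with each $v_k$ normalized to have an entry $1$, and $Y=y(H)$.

Let $\Bbbk_0$ be the algebraic closure of the field generated by the edge rates and the differences $d_p-d_u$ within each layer. Let $k,l$ belong to distinct viruses $r,\tilde r$. Then $v_k$, $v_l$, and $M^r-\lambda_kI$ have entries in $\Bbbk_0$, whereas $\lambda_k,\lambda_l$ are algebraically independent over $\Bbbk_0$. The coefficient of $\xi_k\xi_l$ in $w^r_{j_0}(H)$ is $-R_k(\eta;\lambda_l)$, where

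$$R_k(\eta;\sigma)=e_{j_0}^\top\big((\sigma+\lambda_k)I-M^r\big)^{-1}\eta,\qquad \eta=\sum_{i\in[n]}f_i^r(v_k)\,x_i^{\tilde r}(v_l)\,e_i.\tag{6}$$

By Lemma 1 iii), $M^r$ is observable from any one coordinate. Hence the strictly proper function $R_k(\eta;\cdot)$ vanishes identically only if $\eta=0$.

For $\omega\in\mathbb R^N$ with $\mathbb Q$-linearly independent entries, order $\mathbb Q^N$ by $\langle\cdot,\omega\rangle$. Let $\mathcal H_\omega$ be the field of series $\sum c_\alpha\xi^\alpha$ with complex coefficients and well-ordered support in $\mathbb Q^N$. It is algebraically closed (Mac Lane, 1939). Let $\operatorname{ord}$ denote the least exponent, and set

$$D\xi^\alpha=\langle\alpha,\lambda\rangle\xi^\alpha,\qquad \partial_k\xi^\alpha=\alpha_k\xi^\alpha.$$

These derivations commute and do not decrease the order. The constants of $D$ are $\mathbb C$. For $\omega$ with positive entries, $z\mapsto H$ embeds the differential field $\mathbb C(z)$ in $\mathcal H_\omega$.

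**Lemma 2.** i) The exponents occurring in $Y$ generate $\mathbb Z^N$. ii) The field $\mathbb C(z)$ is algebraic over $\mathbb C(y,Dy,\dots)$. iii) Every initial state whose coordinates are algebraically independent over $\mathbb Q(\theta)$ gives a generic trajectory.

*Proof:* i) By (5), $e_k$ occurs whenever $k$ belongs to a detected virus. Let $l$ belong to an undetected virus. Choose a detected $r$ and an index $k$ with $f_1^r(v_k)\neq0$. Then $\eta\ne0$ in (6), so $e_k+e_l$ occurs.

ii) By i), the series $\partial_kY$ are linearly independent over $\mathbb C$. Their Wronskian $\det[\partial_kD^jY]$ is therefore nonzero. Thus $y,\dots,D^{N-1}y$ are algebraically independent over $\mathbb C$.

iii) The Wronskian of the monomials of degree at most $k$ is a nonzero element of $\mathbb Q(\theta)[z]$. It vanishes along any trajectory that satisfies a polynomial relation of degree at most $k$. ∎

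### 3.2 Absence of algebraic invariant sets

A nonzero polynomial $P$ is a *Darboux polynomial* if $DP=\Lambda P$ for some polynomial $\Lambda$, called its cofactor.

**Lemma 3.** Over a field of characteristic zero, consider $\dot g=-\gamma g$, $\dot x=-\delta x+(b-x)g$, where $b\gamma\ne0$ and $\delta/\gamma\notin\mathbb Q$. Every Darboux polynomial is a constant times a power of $g$.

*Proof:* Put $s=b-x$, so that $Ds=\delta b-(\delta+g)s$. Write $P=\sum_{k\le K}P_k(g)s^k$ with $P_K\neq0$. The cofactor is free of $s$, since $D$ does not raise the degree in $s$. The coefficient of $s^K$ gives $P_K=g^j$ after scaling, and $\Lambda=-j\gamma-K(\delta+g)$. If $K\ge1$, the next coefficient gives

$$\Big(-\gamma g\frac{d}{dg}+j\gamma+\delta+g\Big)P_{K-1}=-K\delta b\,g^j.$$

The operator $-\gamma g\frac d{dg}+j\gamma+\delta$ annihilates no monomial. The left side is thus zero or has at least two terms, a contradiction. ∎

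**Lemma 4.** System (4) has no nonconstant Darboux polynomial. The same holds for its restriction to one layer.

*Proof:* The following argument works for any $m\ge1$. If such a $P$ exists, there is one with coefficients algebraic over $\mathbb Q(\theta)$. Multiplying its conjugates and clearing denominators, we may take $P\in\mathbb Q[\theta][z]$ primitive. By Gauss's lemma and comparison of degrees, $\Lambda$ is a linear form in $\theta$ with coefficients in $\mathbb Q[z]$.

For any subset of the rates, consider the part of $P$ of highest degree in them. It is a Darboux polynomial of the system having only those rates, and its cofactor is the corresponding part of $\Lambda$. We apply this to three kinds of subsets:

- For $\{d_p\}$, the cofactor is $-k_pd_p$ with an integer $k_p\ge0$.
- For one edge into a resource coordinate $p$, the derivation lowers the degree in $z_p$, so the cofactor is zero.
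- For $\{\beta_{pu},d_p,d_u\}$, with $p$ at an individual, Lemma 3 shows that $k_p=0$ and that $\beta_{pu}$ does not occur in $\Lambda$.

Hence $\Lambda=-\sum k_pd_p$, with the sum over resource coordinates only.

The lowest homogeneous part of $P$ in $z$ shows that $\Lambda=\langle\kappa,\lambda\rangle$ for some $\kappa\in\mathbb Z_{\ge0}^N$. By Lemma 1 i) and Galois invariance, $\kappa$ is constant on each layer. So $\Lambda$ is an integer combination of the traces of the $M^r$. Since it involves no individual's healing rate, $\Lambda=0$. But then $P$ is constant. ∎

For a set $S$ of indices, let $H_a|_S$ denote $H_a$ with $\xi_k=0$ for $k\notin S$. Call $S$ *algebraic at $a$* if the components of $H_a|_S$ generate a field of transcendence degree $|S|$ over $\mathbb C$.

**Lemma 5.** i) The indices belonging to one virus cannot be partitioned into two or more nonempty sets that are algebraic at $0$.

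ii) If $a\ne0$, $y(a)=0$, and $H_a$ is defined, then the set of indices belonging to the detected viruses is not algebraic at $a$.

*Proof:* For $\delta/\gamma\notin\mathbb Q$, the power series solutions $\Psi_\pm$ of

$$\Big(\delta\pm\gamma g\frac d{dg}+g\Big)\Psi_\pm=1$$

have coefficients $(-1)^k/\prod_{j=0}^k(\delta\pm j\gamma)$. They are entire and not polynomial, hence transcendental.

We regard the parameters as indeterminates. Let $\mathcal O$ be the ring of formal power series in the edge rates over the field of the other parameters. If series with coefficients in $\mathcal O$ satisfy a nontrivial polynomial relation, then by linear algebra they satisfy one over $\mathcal O$. A nontrivial relation survives when an edge rate is set to zero, provided that we first divide by the largest possible power of that rate.

i) The eigenvalues have expansions $\lambda_p=-d_p+\cdots\in\mathcal O$, which identify indices with nodes. If we normalize the $p$th entry of $v_p$ to $1$, then $H$ has coefficients in $\mathcal O$.

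Some part $S$ of the partition omits an individual. Take a shortest path from $S$ to an individual outside $S$, say from $j$ to $i$. Its interior nodes are resources outside $S$. On $H|_S$, the coordinates $z_p$ ($p\in S$) and $x_i$ satisfy a polynomial relation. Set all edge rates off the path to zero. Then $z_p=\xi_p$ for $p\in S$, and $g=f_i$ is a nonzero multiple of $\xi_j$. Moreover, $s_i=d_i\Psi_-(g)$, with $\delta=d_i$ and $\gamma=d_j$. This contradicts the relation.

ii) The restricted series parametrizes a formal invariant graph $z^{\rm undet}=h(z^{\rm det})$. Suppose that $h$ is algebraic. Use the parameters of Lemma 1 ii), so that each $d_p$ with $p\in U$ is a linear form in the edge rates.

The invariance equation determines the homogeneous parts of $h$ recursively. When all edge rates vanish, the operators to be inverted have eigenvalues $-\langle\kappa,d^{\rm det}\rangle$ or $d_p-\langle\kappa,d^{\rm det}\rangle$, with $\kappa\neq0$ and $p\notin U$ undetected. These are nonzero, so $h$ has coefficients in $\mathcal O$.

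Fix an individual $i$. Keep only one edge into $i$ in a detected layer $r$, and one edge into $i$ in a layer $\tilde r$ contained in $U$. Put $u=x_i^r$, $g=f_i^r$, $v=x_i^{\tilde r}-x_i^{\tilde r}(a)$, and $b=f_i^{\tilde r}(a)$. All other undetected coordinates are constant on the graph, and

$$Dg=-\gamma g,\qquad Du=-\delta u+(s_i(a)-u-v)g,\qquad Dv=-b\Big(u+v+\frac{s_i(a)}{x_i^{\tilde r}(a)}v\Big).$$

The series $v$ is divisible by $b$. The value $\hat v$ of $v/b$ at $b=0$ is algebraic and satisfies $D\hat v=-u$. Therefore $(D-\delta-g)\,\partial\hat v/\partial u=-1$. The unique power series solution is $\partial\hat v/\partial u=\Psi_+(g)$, a contradiction. ∎

### 3.3 A birational change of state

The next lemma shows that a nondegenerate series solution cannot escape to infinity. The vector $\lambda$ that defines $D$ on $\mathcal H_\omega$ may come from another system.

**Lemma 6.** Let $z\in\mathcal H_\omega^N$ solve a generic system (4), and suppose that $Z=[\partial_kz_p]$ is invertible. Then there are an equilibrium $a$ and a basis $\alpha_1,\dots,\alpha_N$ of $\mathbb Q^N$, consisting of positive elements, such that $J(a)$ has eigenvalues $\langle\alpha_k,\lambda\rangle$. For suitable eigenvectors, $z=H_a(\xi^{\alpha_1},\dots,\xi^{\alpha_N})$.

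*Proof: Step 1.* For each $p$, choose one incoming edge rate $t_p$ and write $f_p=t_pg_p$. Let $\Bbbk$ be generated by the coefficients of the forms $g_p$. The $2N$ numbers $t_p,d_p$ are algebraically independent over $\Bbbk$.

Let $\Bbbk_1\subset\mathbb C$ be generated by the residue field of $\Bbbk(z)$ and by the numbers $\langle\alpha,\lambda\rangle$, with $\alpha$ in its value group. Abhyankar's inequality gives $\operatorname{trdeg}_\Bbbk\Bbbk_1\le N$. Taking residues in

$$Dz_p/z_p=-d_p+t_ps_pg_p/z_p$$

gives $d_p\in\Bbbk_1(t)$. Hence the $t_p$ are algebraically independent over $\Bbbk_1$.

*Step 2.* Write $J(z)=-\operatorname{diag}(d)+\operatorname{diag}(t)J_0$, where $J_0$ has entries in $\Bbbk[z]$. We claim that the product of the entries of $J_0$ along any directed cycle, including a loop, has nonnegative order.

Otherwise, let $\gamma<0$ be the least mean order of a cycle. Shortest-path potentials give $\pi_p\in\mathbb Q^N$ such that $\operatorname{ord}(J_0)_{pu}+\pi_u-\pi_p\ge\gamma$. Since $DZ=JZ$, the matrix $\hat Z=\operatorname{diag}(\xi^{-\pi_p})Z$ satisfies

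$$(D^j\hat Z)\hat Z^{-1}=\xi^{j\gamma}\big((\operatorname{diag}(t)C)^j+\text{terms of positive order}\big),\qquad j\ge1.$$

Here $C$ holds the leading coefficients of those entries for which equality holds. The order of the left side is bounded below uniformly in $j$. Thus $\operatorname{diag}(t)C$ is nilpotent.

However, the graph of $C$ contains a cycle. Let $L$ be the least cycle length. Distinct cycles of length $L$ have distinct vertex sets, since a chord would give a shorter cycle. They therefore contribute distinct monomials in $t$ to $\operatorname{tr}(\operatorname{diag}(t)C)^L$, and the ratios of their coefficients lie in $\Bbbk_1$. By Step 1 the trace is nonzero. This contradiction proves the claim.

*Step 3.* The loops give $\operatorname{ord}f_i^r\ge0$ at every individual $i$. Suppose that $\operatorname{ord}s_i\ge0$, and let $\alpha=\min_r\operatorname{ord}x_i^r$. If $\alpha<\operatorname{ord}s_i$, then $(D+\delta_i^r)x_i^r=s_if_i^r$ gives $\langle\alpha,\lambda\rangle=-\delta_i^r$ for each minimizing $r$. In that case the minimizer is unique and $\alpha\ne0$. Since $\sum_rx_i^r=1-s_i$, this excludes both $\alpha<0$ and $\operatorname{ord}s_i>0$.

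Hence $\operatorname{ord}s_i\le0$ for all $i$. Every individual lies on a cycle of a layer, along which $\sum\operatorname{ord}s_i\ge0$ by Step 2. So all $s_i$ have order zero, and all $x_i^r$ have nonnegative order.

If the least order among the resource coordinates were negative, the corresponding coefficient vector would be an eigenvector of $M$ vanishing at all individuals. Lemma 1 iii) excludes this. Thus $z=a+u$, where $u$ has positive order, and $a$ is an equilibrium.

*Step 4.* At most $N$ exponents $\alpha$ of $u$ are such that $\langle\alpha,\lambda\rangle$ is an eigenvalue of $J(a)$. Since $(D-J(a))u$ is quadratic in $u$, every other exponent is a sum of two smaller ones. By well-ordering, the support of $u$ lies in the semigroup generated by these special exponents. As $Z$ is invertible, they form a basis of $\mathbb Q^N$. Uniqueness of the Poincaré series completes the proof. ∎

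Let $V_r$ be the subspace on which only virus $r$ is present.

**Proposition 1.** Under the hypotheses of Theorem 1, $z'=\varphi(z)$ for a birational conjugacy $\varphi$ with $\varphi(0)=0$ and $y'\circ\varphi=y$. Both $\varphi$ and its inverse are regular at $0$. Moreover, $m=m'$. After relabeling the viruses, $\mathcal R=\mathcal R'$, and near $0$ the map $\varphi$ preserves each $V_r$ and each set $\{z^r=0\}$.

*Proof:* Let $E$ be the field of meromorphic germs generated over $\mathbb C$ by the two trajectories. Since they are generic, $E$ contains copies of the differential fields $\mathbb C(z)$ and $\mathbb C(z')$. By Lemma 2 ii), it is finite over both, and $N=N'$.

A differential embedding of either subfield in $\mathcal H_\omega$ extends to $E$, and every extension is differential. If $[\partial_kz_p]$ is invertible for one system, it is invertible for the other. Indeed, a derivation $\sum c_k\partial_k$ that annihilates either subfield annihilates $E$.

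*Step 1.* Extend $z\mapsto H(\xi)$ to $E$. Lemma 6 gives

$$z'=H'_{a'}(\xi^{\alpha_1},\dots,\xi^{\alpha_N}),\qquad y'(a')=0,\tag{7}$$

and the output of this series is $Y$.

Now take any admissible $\omega$ for which all $\alpha_k$ are positive. Embed $\mathbb C(z')$ in $\mathcal H_\omega$ by (7), and take any extension to $E$. Apply Lemma 6 to $z$. Its equilibrium has zero output, so it is $0$ by Lemma 1 iv). Hence the $e_k$ are positive for $\omega$, and $z=H(c_1\xi_1,\dots,c_N\xi_N)$. The output is still $Y$, so all $c_k=1$ by Lemma 2 i).

The extension is therefore unique, and $E=\mathbb C(z')$. By symmetry, $E=\mathbb C(z)$. We obtain mutually inverse rational maps $z'=\varphi(z)$ and $z=\psi(z')$.

*Step 2.* Since $\omega$ was arbitrary, each $e_k$ is a nonnegative combination of $\alpha_1,\dots,\alpha_N$. The coefficients are integers, by (7) and Lemma 2 i). Thus $\psi$ is a power series in $z'-a'$, and is regular at $a'$. Its Jacobian determinant $\Delta$ satisfies Liouville's formula

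$$D\Delta=(\operatorname{tr}J\circ\psi-\operatorname{tr}J')\,\Delta.\tag{8}$$

If $\Delta(a')=0$, an irreducible factor of its numerator vanishing at $a'$ would be a Darboux polynomial, contrary to Lemma 4. So $\psi$ is locally invertible, $\varphi$ is regular at $0$, and $\alpha_k=e_k$ after renumbering. Thus $H'_{a'}=\varphi(H)$.

*Step 3.* By (5), the set $S$ of indices belonging to detected viruses is the same for both systems. The series $H|_S$ has only $|S|$ nonzero components, and $\varphi$ is rational. So $S$ is algebraic at $a'$, and Lemma 5 ii) gives $a'=0$.

Let $S_r$ and $S'_\ell$ be the index sets of the viruses of the two systems. The series $H|_{S_r\cap S'_\ell}$ parametrizes the germ of the algebraic set $V_r\cap\varphi^{-1}(V'_\ell)$. Hence $S_r\cap S'_\ell$ is algebraic at $0$. By Lemma 5 i), each $S_r$ lies in one $S'_\ell$. By symmetry, the two partitions coincide, and the remaining assertions follow. ∎

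### 3.4 Competition excludes poles

**Proposition 2.** The restriction $\varphi_r$ of $\varphi$ to $V_r$ is polynomial, and so is its inverse.

*Proof:* By symmetry, it suffices to treat $\varphi_r$. Fix another virus $\tilde r$. The matrix $\Phi=\partial\varphi^{\tilde r}/\partial z^{\tilde r}$ on $V_r$ is rational and is invertible at $0$. Along trajectories in $V_r$, it maps solutions of $\dot\zeta=K^{\tilde r}(z)\zeta$ to solutions of

$$\dot\zeta=K'^{\tilde r}(z')\zeta.\tag{9}$$

*Step 1.* Suppose that $\varphi_r$ has a pole along an irreducible hypersurface $P=0$. Let $F$ be a finitely generated field containing all rates and the coefficients of $\varphi,\psi,P$. Choose a point $z_*$ of this hypersurface with $\operatorname{trdeg}_FF(z_*)=n+q-1$, and let $z(\tau)$ be the solution with $z(0)=z_*$.

By Lemma 4, $P(z(\tau))$ has a simple zero. Hence no nonzero polynomial on $V_r$ with coefficients in $F$ vanishes identically on $z(\tau)$. It follows that $z'(\tau)=\varphi_r(z(\tau))$ is a Laurent solution with a pole, and that (9) has a meromorphic fundamental matrix along it.

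*Step 2.* Let $F_r$ be generated by the primed rates of layer $r$. Let $L$ be generated over $F_r$ by the Laurent coefficients of $z'(\tau)$. Applied coefficientwise, the $F_r$-derivations $L\to\mathbb C$ inject linearly into the formal Laurent solutions of the variational equation on $V_r'$. That solution space has dimension at most $n+q$. It contains $dz'/d\tau$, whose pole order is too high to arise in this way. Hence $\operatorname{trdeg}_{F_r}L\le n+q-1$.

On the other hand, $z_*$ is recovered from $z'(\tau)$ through $\psi$, so $\operatorname{trdeg}_FFL\ge n+q-1$. Therefore $F$ and $L$ are algebraically independent over $F_r$. In particular, the primed rates of layer $\tilde r$ are algebraically independent over $L$.

*Step 3.* Automorphisms of $\mathbb C$ fixing $L$ carry these rates to a dense set of values. For each such value, (9) has a formal Laurent fundamental matrix along the same $z'(\tau)$. A sufficiently long truncation of this matrix transforms (9) into a system holomorphic at $0$. So the monodromy around $0$ is trivial. By continuity, it is trivial for all values of the rates of layer $\tilde r$.

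Keep just one edge into individual $i$ and set the other rates of that layer to zero. Then $\int s_i'\,d\tau$ is single-valued. Hence every $x_i'^r$ has zero residue. Taking residues in (2), whose resource matrix is invertible, shows that $w'^r$ has zero residue as well.

Some $x_i'^r$ has a pole, since otherwise (2) would make $w'^r$ holomorphic too. For this $i$, the function

$$f_i'^r=-\frac{1}{s_i'}\frac{ds_i'}{d\tau}+\frac{\delta_i'^r}{s_i'}-\delta_i'^r$$

has residue equal to the order of that pole. But $f_i'^r$ is linear in $z'$, so its residue is zero. This is a contradiction. ∎

### 3.5 Recognizing the individuals

We now work on one layer and omit $r$. The quadratic part of $D$ is $Q=-\sum_{i\in[n]}x_if_i\,\partial/\partial x_i$. Each $s_i$ satisfies $Ds_i+(d_i+f_i)s_i=d_i$. The following lemma is a converse.

**Lemma 7.** Let $u\ne0$ be a polynomial and $\ell\ne0$ a linear form such that

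$$Du+(\mu+\ell)u=c\tag{10}$$

for constants $\mu,c$. Then $\ell=\sum_{i\in S}f_i$ for a nonempty $S\subseteq[n]$. If $S=\{i\}$, then $\mu=d_i$ and $u$ is a constant multiple of $s_i$.

*Proof: Step 1.* The top-degree part $u_*$ satisfies $Qu_*+\ell u_*=0$. For a node $j$, choose a monomial $z^\kappa$ of $u_*$ of highest degree in $z_j$. The coefficient of $z_jz^\kappa$ gives $\ell_j=\sum_{i\in[n]}k_{ij}\beta_{ij}$, where $k_{ij}=\kappa_i\in\mathbb Z_{\ge0}$.

Fix an edge $j\to i$ with $k_{ij}\ge1$. Since the layer is strongly connected and has at least three nodes, there is a second edge from a node $l\notin\{i,j\}$ into $\{i,j\}$. Choose a valuation on $\mathbb C$ that is trivial on the field generated by the $d_p$ and these two edge rates, and positive on all other edge rates. Bars denote residues. Scale $u$ so that $\bar u$ is defined and nonzero.

The valuation of $\mu$ is nonnegative. Otherwise, substitute $z\mapsto\mu z$ in (10), divide by $\mu$, and rescale $u$. This gives $(\bar Q+1+\bar\ell)\hat u=\hat c$ with $\hat u\ne0$. On the $z_j$-axis, $\bar Q$ vanishes and $\bar\ell$ does not, which forces $\hat c=0$. The lowest homogeneous part of $\hat u$ must then vanish, a contradiction.

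*Step 2.* Put $s=s_i$, $\delta=d_i$, and $g=\bar f_i$. In the reduced system, the variables other than $x_i$ form a closed subsystem, in which $\bar D$ does not raise the degree in $z_j$. Write $\bar u=\sum_{k\le K}P_ks^k$, with the $P_k$ free of $x_i$ and $P_K\ne0$. Then

$$(\bar D+\bar\mu-k\delta+\bar\ell-kg)P_k+(k+1)\delta P_{k+1}=\bar c\,\mathbf 1_{k=0}.\tag{11}$$

For $k=K$, the degree in $z_j$ forces $K=k_{ij}\ge1$. So $P_K$ is a Darboux polynomial of the subsystem. There are two cases.

- *The second edge enters $i$, or $j$ is a resource.* The subsystem is linear. Hence $\bar\ell=Kg$, and $P_K$ is a monomial in its eigencoordinates. The form $g$ involves two eigencoordinates, so it divides no monomial. The top-degree terms of (11) for $k=K-1$ then force $P_{K-1}=0$.
- *The second edge enters an individual $j$.* Apply Lemma 3 to the coefficient of each monomial in the variables other than $x_j,z_l$. It shows that $P_K$ is free of $x_j$ and that $\bar\ell=Kg$. The degree in $x_j$ in (11) for $k=K-1$ again forces $P_{K-1}=0$.

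In both cases $K\delta P_K=\bar c\,\mathbf 1_{K=1}$. Therefore $K=1$, $\bar\ell=g$, and $\bar u$ is a constant multiple of $s$.

Thus $k_{ij}=1$. Taking any other edge $l\to i$ as the second edge gives $k_{il}=1$. This proves the first assertion.

*Step 3.* Let $\ell=f_i$. Scale $u$ so that its coefficient of $x_i$ is $-1$. Then $\bar u=s$, and $h=u-s$ satisfies

$$(D+\delta+f_i)h+(\mu-\delta)u=c-\delta.$$

If $(h,\mu-\delta)\neq0$, divide this pair by a coefficient of least valuation and reduce. We obtain a nonzero pair $(\hat h,\hat\mu)$ such that $(\bar D+\delta+g)\hat h+\hat\mu s$ is constant, and $\hat h$ does not contain the monomial $x_i$.

Write $\hat h=\sum h_ks^k$. The degree in $z_j$ excludes a leading term with $k\ge2$. The coefficient of $s$ gives $\bar Dh_1=-\hat\mu$, so $\hat\mu=0$ by evaluation at the origin. Since the $d_p$ are independent, $h_1$ is constant, and hence zero. Finally, the degree in $z_j$ gives $h_0=0$. This is a contradiction. ∎

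*Proof of Theorem 1: Step 1.* Fix a layer and a primed individual $l$. By Proposition 2, $u=s'_l\circ\varphi_r$ is a polynomial. It satisfies (10) with $\mu=c=d_l'$ and $\ell=f_l'\circ\varphi_r$. Comparing degrees shows that $\ell$ is a nonzero linear form. By Lemma 7, $\ell=\sum_{i\in S_l}f_i$.

A polynomial automorphism has constant Jacobian determinant. So (8), applied on the layer, gives $\sum_lf'_l\circ\varphi_r=\sum_if_i$. The $f_i$ are linearly independent over $\mathbb Q$, so the $S_l$ partition $[n]$ and $n'\le n$. By symmetry $n'=n$, and hence $q'=q$. Each $S_l$ is now a singleton. Lemma 7 gives a permutation $\pi_r$ such that

$$x'_{\pi_r(i)}\circ\varphi_r=x_i,\qquad f'_{\pi_r(i)}\circ\varphi_r=f_i,\qquad d'_{\pi_r(i)}=d_i.$$

*Step 2.* Temporarily relabel by $\pi_r$. Write $(f_i)_{i\in[n]}=Bx+B_ww$ and $\dot w=Aw+Cx$, and set

$$G(\sigma)=B+B_w(\sigma I-A)^{-1}C.$$

We claim that $G=G'$. Let $\chi$ be the product of the characteristic polynomials of $A$ and $A'$. Eliminating $w$ and $w'$ gives $[\chi(G-G')](D)\,x=0$. If some row is nonzero, with degree $k$ and leading vector $c$, then the terms of degree $k+1$ in $z$ give $Q^k(c^\top x)=0$.

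After an automorphism of $\mathbb C$, we may assume that the rates are positive. Forward trajectories of $Q$ in the positive orthant are then bounded. Along them, $c^\top x$ is polynomial in time, hence constant. Thus $\sum_ic_ix_if_i=0$. This forces every in-neighbor of a node in the support of $c$ to be an individual in that support. Since the layer is strongly connected and contains a resource, $c=0$. So $G=G'$, and letting $\sigma\to\infty$ gives $B=B'$.

Let $L$ be the linear part of $\varphi$. It intertwines $M$ and $M'$. In both systems, the $x$-part of $(\sigma I-M^r)^{-1}e_i$ equals $(\sigma I+\operatorname{diag}(d_i)-G)^{-1}e_i$. By observability, $Le_i=e_i$ for each individual $i$. In the original labels, $L$ therefore acts on layer $r$ by $\pi_r$ on $x^r$, and by an invertible matrix $T^r$ on $w^r$.

*Step 3.* Transport the primed system by $L^{-1}$. The result is (4), except that in the equation for $x_i^r$ the factor $s_i$ is replaced by

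$$1-\sum_{\tilde r}x^{\tilde r}_{\pi_{\tilde r}^{-1}\pi_r(i)}.$$

Its Poincaré series $L^{-1}\varphi(H)$ has the same linear terms as $H$, and the same output $Y$.

Take $r\in\mathcal R$, $\tilde r\ne r$, and indices $k,l$ belonging to them. By (6), equality of the coefficients of $\xi_k\xi_l$ gives

$$R_k(\eta;\lambda_l)+\mathbf 1_{\tilde r\in\mathcal R}R_l(\tilde\eta;\lambda_k)=0,\qquad \eta_i=f_i^r(v_k)\big(x_i^{\tilde r}-x^{\tilde r}_{\pi_{\tilde r}^{-1}\pi_r(i)}\big)(v_l),$$

where $\tilde\eta$ is defined symmetrically. The two terms are strictly proper functions over $\Bbbk_0$ of algebraically independent arguments. So each vanishes identically, and $\eta=0$.

For each $i$ we can choose $k$ with $f_i^r(v_k)\ne0$, and the $v_l$ span $V_{\tilde r}$. Hence $\pi_{\tilde r}=\pi_r$. The transported system is thus exactly (4), and uniqueness of the Poincaré series gives $\varphi=L$. ∎

When the graph is known but its rates are not, uniqueness yields a rational estimator.

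**Corollary 1.** Fix a graph and a sensor under Assumptions 1–2. Let $h$ be a polynomial over $\mathbb Q$ in $x$, the $\delta_i^r$, and the $B^r$, invariant under the relabelings that preserve $\mathcal R$. Then there are an integer $k$ and polynomials $P_0,P_1$ such that

$$P_0(y,\dots,D^ky)\,h=P_1(y,\dots,D^ky)\tag{12}$$

for all rates and states, where $P_0(y,\dots,D^ky)$ is not identically zero.

*Proof:* Take $(\theta,z)$ independent, and let $F=\mathbb Q(y,Dy,\dots)\subset\mathbb C$. An automorphism of $\mathbb C$ fixing $F$ produces a second generic system and, by Lemma 2 iii), a second generic trajectory with the same output. By Theorem 1, it fixes $h$. Hence $h\in F$. ∎

For example, $h$ may be the total prevalence $\sum_{r\notin\mathcal R}\sum_ix_i^r$ of the undetected viruses.

Unlike the observability results of Paré et al. (2021) and Zhang et al. (2022), Theorem 1 is global and requires no knowledge of the model's size, graph, or rates. On the other hand, their conditions can be checked for a specific choice of rates, whereas Theorem 1 compares generic systems only. In particular, it does not cover exactly homogeneous or symmetric rates.

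**Remark 1.** Some connectivity is necessary. If an individual has no directed path to the sensor in the union of the layers, then its initial state has no effect on $y$.

## 4. Estimation from One Sensor: Time-Varying Case

### 4.1 Switching networks

Let the graph and the rates be piecewise constant on $[0,T]$, with finitely many switches. Call such an epidemic *generic* if each piece is a generic trajectory of a generic system, and the $mn$ numbers $x_i^r$ are distinct at each switching instant. Different pieces may share rates, such as those of the infrastructure.

For any schedule of generic systems, almost every initial state gives a generic epidemic. This follows from Lemma 2 iii), since flow maps are diffeomorphisms onto their images.

**Theorem 2.** Consider two generic switching epidemics on $[0,T]$, all of whose pieces satisfy Assumptions 1–2. Their switching instants may differ. If their outputs agree, then $(m,n,q)=(m',n',q')$, and one relabeling of the individuals and the viruses gives $x'(t)=x(t)$ on $[0,T]$. It also gives $B'^r(t)=B^r(t)$ and $\delta_i'^r(t)=\delta_i^r(t)$ away from the switching instants.

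*Proof:* Take the common refinement of the two schedules. By analyticity, a generic trajectory remains generic on a subinterval. Theorem 1 thus gives a relabeling on each interval. At a breakpoint, both states are continuous, and the infection levels of at least one system are distinct. So adjacent relabelings coincide. ∎

### 4.2 Smoothly varying networks

**Corollary 2.** In the setting of Corollary 1, let $\mathcal K$ be a compact set of pairs $(\theta,z)$ on which $P_0(y,\dots,D^ky)\ne0$. There are $C,\kappa_0>0$ with the following property. If the derivatives of $\theta(t)$ of orders $1,\dots,k$ are bounded by $\kappa\le\kappa_0$, then

$$\Big|\frac{P_1}{P_0}\big(y(t),\dots,y^{(k)}(t)\big)-h(t)\Big|\le C\kappa\qquad\text{whenever }(\theta(t),z(t))\in\mathcal K.$$

*Proof:* By the chain rule, $y^{(j)}(t)=(D^jy)(\theta(t),z(t))+O(\kappa)$ for $j\le k$, uniformly on $\mathcal K$. The function $P_1/P_0$ is Lipschitz near the image of $\mathcal K$. Now apply (12). ∎

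In general, the infection levels cannot be recovered exactly in this setting.

**Proposition 3.** Consider constant rates under Assumptions 1–2, and a trajectory with all $z_p>0$ and $s_i>0$ on $[0,T]$. For every $k$, there are smooth rates on the same graph, arbitrarily close to the given ones in $C^k$, that produce the same output from the same initial state but different infection levels.

*Proof:* Write (2) for one layer as $\dot w=Aw+Cx$. Since $n\ge2$, there is a nonzero polynomial vector $p(\sigma)$ such that

$$e_{j_0}^\top\operatorname{adj}(\sigma I-A)\,C\,p(\sigma)=0.$$

Take a nonzero smooth function $b$ with compact support in $(0,T)$, and let $\sigma=d/dt$. Add $\varepsilon\det(\sigma I-A)p(\sigma)b$ to $x$, and add $\varepsilon\operatorname{adj}(\sigma I-A)Cp(\sigma)b$ to $w$. This changes $x$ but preserves (2), the output, and the initial state.

To restore (1), multiply the edge rates into each coordinate $x_i^r$ by $(\dot x_i^r+\delta_i^rx_i^r)/(s_if_i^r)$, evaluated on the perturbed curve. This factor is $1+O(\varepsilon)$ in $C^k$. ∎

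## 5. Conclusion

For the continuous-time multi-competitive SIWS model with strongly connected layers and no self-loops, we showed that one exact infrastructure signal distinguishes generic epidemics, up to relabeling and a linear change of the resource coordinates. Competition for susceptible individuals reveals even the viruses that the sensor does not detect. The result holds under finitely many unknown switches, and fails under arbitrary smooth variation.

These results concern uniqueness, and give no useful bound on sensitivity to noise. Network reconstruction can be badly conditioned even when every node is measured (Prasse and Van Mieghem, 2018). Finding the quantities that can be estimated stably remains open, as do the cases of symmetric rates and of the discrete-time model.

## References

- Cui, S., Liu, F., Jardón-Kojakhmetov, H., and Cao, M. (2022). Discrete-time layered-network epidemics model with time-varying transition rates and multiple resources. arXiv:2206.07425.
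- Engler, A.J. and Prestel, A. (2005). *Valued Fields*. Springer.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 10, 507–555.
- Gracy, S., Wang, Y., Paré, P.E., and Uribe, C.A. (2023). Multi-competitive virus spread over a time-varying networked SIS model with an infrastructure network. arXiv:2303.08859.
- Hendrickx, J.M., Gevers, M., and Bazanella, A.S. (2018). Identifiability of dynamical networks with partial node measurements. arXiv:1803.05885.
- Ljung, L. and Glad, T. (1994). On global identifiability for arbitrary model parametrizations. *Automatica*, 30, 265–276.
- Mac Lane, S. (1939). The universality of formal power series fields. *Bull. Amer. Math. Soc.*, 45, 888–890.
- Paré, P.E., Janson, A., Gracy, S., Liu, J., Sandberg, H., and Johansson, K.H. (2021). Multi-layer SIS model with an infrastructure network. arXiv:2109.09493.
- Prasse, B. and Van Mieghem, P. (2018). Network reconstruction and prediction of epidemic outbreaks for NIMFA processes. arXiv:1811.06741.
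- van Waarde, H.J., Tesi, P., and Camlibel, M.K. (2019). Topology identification of heterogeneous networks: Identifiability and reconstruction. arXiv:1909.11054.
- Vanelli, M. and Hendrickx, J.M. (2024). Local identifiability of networks with nonlinear node dynamics. arXiv:2412.08472.
- Zhang, C., Gracy, S., Başar, T., and Paré, P.E. (2022). A networked competitive multi-virus SIR model: Analysis and observability. arXiv:2204.00708.
- Ziglin, S.L. (1982). Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics. I. *Funct. Anal. Appl.*, 16, 181–189.
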